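# Communication versus Under-Relaxation in Parallel Coordinate Descent for Planar Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Coordinate descent for Bayesian tomography can update many pixels at once if each update is under-relaxed. Zheng, Saquib, Sauer and Bouman left open what this costs in communication and which pattern of simultaneous updates is best. We determine the trade-off between communication and under-relaxation up to constant factors. The setting is an $n\times n$ image with $3n$ parallel-beam views and statistical weights of bounded ratio. There are $N\le n/2$ processors, which update $N$ pixels per synchronous step and maintain the projections one matrix entry at a time.

For large $N$, linear speed-up of an iteration requires order $n^2N^{1/3}$ words of communication, and a new schedule attains this. Widely spaced patterns, whether rectangular or hexagonal, require order $n^2N^{1/2}$ words. For a budget of $vn^2$ words, with $v$ at least a large constant times $N^{1/3}$, the least possible mean of the reciprocal under-relaxation factor is

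$$1+\Theta\!\left(\frac Nn\Big(1+\log^+\frac{\sqrt N}{v}\Big)\right).$$

The lower bound holds for every pattern and every allocation of the arithmetic. Its logarithm comes from the higher integrability of non-negative Jacobians.

## 1 Introduction

Statistical reconstruction from emission or transmission data leads to a large convex problem, for which iterative coordinate descent (ICD) is a standard method [2]. Separable substitute functions allow a set of pixels to be updated simultaneously without loss of monotonicity [1, 3]. Each update is then shortened by a factor that depends on how strongly the pixel is linked to the rest of the set.

Zheng, Saquib, Sauer and Bouman [1] gave each processor a square block of the image and observed nearly linear speed-up in iteration counts. They left two matters for later study. One is the cost of communication among the processors. The other is the choice of pattern: they suggested that simultaneous pixels should lie as far apart as possible, perhaps on a hexagonal grid.

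Much later work has addressed data movement; see [8] for a recent survey. Super-voxel ICD updates compact patches against local copies of the projections [4]. Consensus methods give each node a subset of the views and exchange whole images, which takes order $n^2N$ words per iteration [5]. Both alter the iteration. For gradient-type methods, geometric partitions of the image reduce the number of shared rays [6], and the system in [7] moves order $n^2N^{1/2}$ words per slice and iteration.

Lower bounds on communication are well developed for linear algebra [9, 10, 12, 13]. We borrow from that literature the division of a computation into windows, and from [11] the counting of words by connectivity. We know of no earlier lower bound for tomographic ICD that ranges over all update patterns, and of none that relates its communication to its step size.

Here we show that the two questions of [1] have a joint answer. Write the mean reciprocal under-relaxation factor as $1+\Lambda N/n$, and call $\Lambda$ the *linkage* of the pattern. In the model of Section 2, for large $N$, an iteration with linear speed-up has the following cost.

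| Class of schedules | Least number of words |
|---|---|
| Each pixel projected by its own processor, as in [1] | $\Omega(n^2N)$ |
| Linkage at most a large constant | $\Theta(n^2N^{1/2})$ |
| Unrestricted | $\Theta(n^2N^{1/3})$ |

Our main result, Theorem 4, joins the last two rows. Within that range, reducing communication by a factor $R\ge2$ requires linkage of order $\log R$, and this much suffices.

Two analytic ideas are taken from elsewhere. Lemma 2 is a discrete form of a classical Radon transform inequality [14]. The proof of Lemma 3 adapts Müller's theorem that non-negative Jacobians lie in $L\log L$ [15], using Lipschitz truncation [16, 17]. Lemma 3 may be read as a borderline form of Orponen's estimate for radial projections [18], which assumes finite energy of an exponent greater than one. The under-relaxation factor controls only the exponent one.

## 2 Parallel Updates in Tomographic Reconstruction

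Let $n$ and $N$ be powers of two with $2\le N\le n/2$. The image consists of $n\times n$ unit pixels, identified with their centers. There are $3n$ equally spaced views in $[0,\pi)$. Each view cuts the plane into strips of unit width, and the strips meeting the image are the *rays*. The entry $A_{ij}$ is the area common to ray $i$ and pixel $j$. If it is positive, we say that $j$ lies on $i$ and call $(i,j)$ an *incidence*.

A *pattern* is an ordered partition of the pixels into sets $S$ of size $N$. An iteration has one step for each set. For each $j\in S$, the step forms a bounded number of sums over the rays through $j$. Each term is computed in $O(1)$ operations from the current projection $p_i$, the pixel value $x_j$, and constants. A scalar minimization, involving these sums and the eight neighbors of $j$, gives the change $\Delta_j$. We assume that it costs $O(n)$ operations. The step ends with

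$$p_i\leftarrow p_i+\sum_{j\in S}A_{ij}\Delta_j. \tag{1}$$

This describes the parallel updates of [1] for both emission and transmission data. We do not count the extra derivative evaluations occasionally needed there in the emission case.

Let $D$ be the diagonal weight matrix in the quadratic approximation to the log-likelihood, and let $H=A^tDA$. The under-relaxation factor derived in [1] for $j\in S$ is

$$\omega_j=\frac{H_{jj}}{\sum_{k\in S}H_{jk}}.$$

We define the linkage by

$$\frac1{n^2}\sum_j\frac1{\omega_j}=1+\Lambda\frac Nn. \tag{2}$$

We assume $1\le D_{ii}\le D_{\max}$. The positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $D_{\max}$ unless stated otherwise.

There are $O(n^2)$ rays. Each pixel lies on one to three rays of each view, and its center is within distance 2 of their axes. In particular $H_{jj}\asymp n$. Pixels $j\ne k$ can share a ray with unit normal $e$ only if $|(j-k)\cdot e|\le4$, which holds for $O(n/|j-k|)$ views.

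Conversely, suppose that $|(j-k)\cdot e|\le3/4$. The shadows of the two inscribed discs overlap in length at least $1/4$. Some strip covers half of this overlap, and for it $A_{ij},A_{ik}\gtrsim1$. The angles in question include an arc of length $3/(2|j-k|)$, which exceeds the view spacing $\pi/(3n)$. Hence, for all $j$ and $k$,

$$1\le\#\{\text{rays through }j\text{ and }k\}\lesssim\frac n{1+|j-k|},\qquad H_{jk}\asymp\frac n{1+|j-k|}. \tag{3}$$

It follows that

$$\frac1{\omega_j}-1\asymp\sum_{k\in S,\ k\ne j}\frac1{|j-k|}. \tag{4}$$

Thus $\Lambda\gtrsim1$ for every pattern. If the members of each set are at least $cn/\sqrt N$ apart, as in rectangular and hexagonal patterns, summing (4) over annuli gives $\Lambda\asymp1$.

An *execution* uses $N$ processors with unlimited local memory, each performing at most one operation per unit time. The matrix, the data and all other constants are available everywhere at no cost. We impose three rules.

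1. The minimization for a pixel is performed once. Any other processor using its result must receive a word for that pixel.
2. The projections are maintained by forming each product $A_{ij}\Delta_j$ as one operation and adding. These operations may be placed on any processors, the sums may be associated in any way, and products and partial sums may be copied or recomputed.
3. Steps do not overlap. At the end of each step, the current value of each $p_i$ is held by at least one processor.

Rule 2 excludes fast transforms and coded messages. Rule 3 is weaker than the assumption in [1] that the projection state is shared after every step.

A *word* is one number sent from one processor to one other. A *ray word* is a product or partial sum belonging to one $p_i$, including $p_i$ itself. A *pixel word* is a value, change or partial derivative sum belonging to one pixel. Words are counted but take no time. Suppose that an iteration takes time $T$ and sends $V=V_{\rm pix}+V_{\rm ray}$ words. We put

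$$\sigma=\frac{n^3}T,\qquad \alpha=1+\frac{V_{\rm pix}}{n^2},\qquad \beta=1+\frac{V_{\rm ray}}{n^2}.$$

Up to a constant, $\sigma$ is the speed-up of the iteration. There are at least $3n^3$ incidences, so $\sigma\le N$.

## 3 Lower Bounds on Communication

### 3.1 A Typical Window

Let $K\le n$ be a power of two, and divide the $n^2/N$ steps into $K$ equal runs, called *windows*. Each window has a duration, a number of pixel words, a number of ray words, and a total of $1/\omega_j-1$ over its pixels. Each of these four quantities exceeds five times its mean in at most a fifth of the windows. Fix a window in which none does, and let $B$ be its set of pixels.

For each ray $i$, choose a current copy of $p_i$ at the end of the window and trace its computation backward. It contains one copy of $A_{ij}\Delta_j$ for each $j\in B$ on the ray. Assign the incidence $(i,j)$ to the processor that formed this copy, and say that the processor *serves* $i$ and $j$.

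The copy was formed after $\Delta_j$, hence within the window. It reached the final holder of $p_i$ through words for ray $i$, also sent within the window. These words therefore connect all the processors serving $i$. If there are $m$ such processors, there are at least $m-1$ such words. By rule 1, a pixel served by $m$ processors likewise accounts for at least $m-1$ pixel words. We have proved the following.

**Lemma 1.** *For each power of two $K\le n$, there are a window, with pixel set $B$ of size $n^2/K$, and an assignment of its incidences with the following properties. If processor $q$ receives $I_q$ incidences and serves $X_q$ pixels, and ray $i$ is served by $m_i$ processors, then*

$$I_q\le\frac{5n|B|}\sigma,\qquad \sum_qX_q\le5\alpha|B|,\qquad \sum_i(m_i-1)_+\le\frac{5\beta n^2}K,$$

*and*

$$\sum_{j\in B}\Big(\frac1{\omega_j}-1\Big)\le5\Lambda|B|\frac Nn.$$

### 3.2 Arbitrary Patterns

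Take any set of $X$ pixels, and suppose that $\mu_i$ of them lie on ray $i$. For a pixel $j$ on that ray, $O(R)$ pixels $k$ of the ray satisfy $1+|j-k|\le R$. The sum of $1+|j-k|$ over the $\mu_i^2$ ordered pairs is therefore at least $c\mu_i^3$. Summing over rays and using (3) gives $\sum_i\mu_i^3\lesssim nX^2$. Hölder's inequality now yields the next bound.

**Lemma 2.** *The number $I$ of incidences between $X$ pixels and $Y$ rays satisfies $I^3\lesssim nX^2Y^2$.*

Suppose first that $\beta\le n$, and apply Lemma 1 with $\beta/2<K\le\beta$. If processor $q$ serves $Y_q$ rays, then $\sum_qY_q=\sum_im_i\lesssim n^2$. Multiplying the bounds on $I_q$ and $I_q^3$ gives

$$I_q\lesssim\Big(\frac{n^2|B|}\sigma\Big)^{1/4}(X_qY_q)^{1/2}.$$

By the Cauchy–Schwarz inequality,

$$n|B|\le\sum_qI_q\lesssim\Big(\frac{n^2|B|}\sigma\Big)^{1/4}\big(\alpha|B|n^2\big)^{1/2}.$$

Thus $\sigma\lesssim\alpha^2n^2/|B|=\alpha^2K\le\alpha^2\beta$. If $\beta>n$, the same conclusion follows from $\sigma\le N$. When all products of a pixel are formed on one processor, $\sum_qX_q=|B|$, and $\alpha$ may be replaced by 1. This proves our first bound.

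**Theorem 1.** *Every execution of every pattern in the model of Section 2 satisfies $\sigma\lesssim\alpha^2\beta$. In particular,*

$$V+n^2\gtrsim n^2\sigma^{1/3}.$$

*If all products of each pixel are formed on one processor, then $V+n^2\gtrsim n^2\sigma$.*

### 3.3 Patterns with Small Linkage

To bring in the under-relaxation, define the *energy* of a non-empty pixel set by

$$E(B)=\frac n{|B|^2}\sum_{j,k\in B}\frac1{1+|j-k|}.$$

It is always at least $1/3$. An average ray contains about $|B|/n$ pixels of $B$. A ray chosen to pass through two pixels of $B$ may contain many more, as happens when $B$ is a thin band. The Appendix proves that the energy limits this effect.

**Lemma 3.** *For every non-empty pixel set $B$, at least $|B|^2/64$ ordered pairs $(j,k)\in B\times B$ lie on a ray containing at most $e^{CE(B)}|B|/n$ pixels of $B$.*

Apply Lemma 1 with $K=N$. The window has $g=n^2/N^2$ steps and $|B|=gN$ pixels. The linkage concerns only pixels updated in the same step, so we must first deduce a bound on $E(B)$.

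Put $\rho=n/N$. Pairs at distance at most $\rho$ contribute $O(n\rho/|B|)=O(1)$ to $E(B)$. For the other pairs we use the kernel

$$\gamma(z)=(\rho^2+|z|^2)^{-1/2}.$$

It is positive definite, being a mixture of Gaussians. The Cauchy–Schwarz inequality for its quadratic form, followed by (4) and Lemma 1, gives

$$\sum_{j,k\in B}\gamma(j-k)\le g\sum_{S\subset B}\ \sum_{j,k\in S}\gamma(j-k)\lesssim g\Big(\frac{|B|}\rho+\Lambda|B|\frac Nn\Big)=\frac{(1+\Lambda)|B|^2}n.$$

Here $S$ runs over the steps of the window. Consequently $E(B)\lesssim\Lambda$.

Let $\mu_i$ be the number of pixels of $B$ on ray $i$. Take $h=e^{C\Lambda}$ with $C$ large, and call the ray *thin* if $\mu_i\le h|B|/n$. By Lemma 3, at least $|B|^2/64$ pairs lie on thin rays.

At most $5\beta n^2/N$ rays are served by more than one processor. The thin ones among them carry at most $5\beta h^2|B|^2/N$ pairs. If this quantity is at least $|B|^2/128$, then

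$$\beta\ge\frac N{640h^2}. \tag{5}$$

Otherwise at least $|B|^2/128$ pairs lie on thin rays served by a single processor. Let $P_q$ count the pairs lying on some thin ray served only by $q$. That processor serves both members of each pair, so $P_q\le X_q^2$. Summing $\mu_i^2$ over these rays also gives

$$P_q\le\frac{h|B|}nI_q\le\frac{5h|B|^2}\sigma.$$

Taking the geometric mean of the two bounds and summing, we obtain

$$\frac{|B|^2}{128}\le\sum_qP_q\le|B|\sqrt{\frac{5h}\sigma}\sum_qX_q\le5\alpha|B|^2\sqrt{\frac{5h}\sigma}. \tag{6}$$

Since $\Lambda\gtrsim1$, the numerical factors in (5) and (6) can be absorbed into the exponent. Together with $\sqrt\sigma\le N$, this proves the following.

**Theorem 2.** *In the model of Section 2, every execution of a pattern with linkage $\Lambda$ satisfies*

$$\alpha\ge\sqrt\sigma\,e^{-C\Lambda}\qquad\text{or}\qquad\beta\ge Ne^{-C\Lambda}.$$

*In particular, $V+n^2\ge n^2\sqrt\sigma\,e^{-C\Lambda}$.*

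## 4 A Schedule Attaining the Bounds

### 4.1 Schedule Description

Choose a power of two $a$ with $1\le a^2\le N$, and set

$$\kappa=N/a^2,\qquad d=an/N.$$

We call these values of $\kappa$ *admissible*. Cut the image into $\kappa$ horizontal *bands* of height $ad$. Each band consists of $a$ rows and $\kappa a$ columns of $d\times d$ cells, which is $N$ cells in all. A step updates the pixel at a given position in every cell of one band. The bands are completed from bottom to top, and the $d^2$ positions within a band may be taken in any order.

Because $d\ge2$, no two simultaneous pixels are neighbors, as the descent argument of [1] requires. A set $S$ has $O(\min(r,a))$ members at maximum-norm distance $rd$ from a given member. By (4),

$$\frac1{\omega_j}-1\lesssim\sum_{r=1}^{\kappa a}\frac{\min(r,a)}{rd}\lesssim\frac Nn(1+\log\kappa). \tag{7}$$

The allocation of work keeps each ray on one processor while the sweep passes through several bands. Nearly horizontal rays remain in a band over a long distance, so we sort the views by their angle $\theta$ to the horizontal. For powers of two $t$ with $1/\kappa<t\le1$, *class $t$* contains the views with $t/2<\sin\theta\le t$. The last class, $t=1/\kappa$, contains those with $\sin\theta\le t$.

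Let $a_t$ be the larger of $a$ and the greatest power of two not exceeding $N^{1/3}t^{1/2}$. Put

$$b_t=a_t^2n/N,\qquad w_t=a_tn/N.$$

These definitions give

$$a_t^2\le tN,\qquad w_t\ge d,\qquad \frac{tN}{a_t^2}\le4N^{1/3},\qquad \sum_ta_t\lesssim a(1+\log\kappa)+N^{1/3}. \tag{8}$$

For class $t$, cut the image into horizontal *slabs* of height $b_t$. Each slab is a union of bands. The incidences of one ray within one slab form a *segment*. The angles of the class occupy at most two intervals of length $O(t)$, and we cut each interval into $a_t$ equal *sectors*.

For each sector, fix the unit normal $e$ of one of its angles, and cut the real line into intervals of length $w_t$. Label each segment by the interval containing $j\cdot e$, where $j$ is a chosen pixel of the segment. A *task* consists of all segments with the same slab, sector and label. It is *live* while its slab is being swept, and it stays on one processor throughout that time.

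Each processor also owns one cell of each band. A step proceeds as follows.

1. The owner of each $j\in S$ sends $x_j$ to the tasks containing $j$.
2. These tasks return their parts of the sums for $j$.
3. The owner fetches the neighboring pixel values, computes $\Delta_j$, and sends it to the same tasks.
4. Each task applies (1) to its own rays.

The value $p_i$ is held by the task of the current segment of ray $i$. It is passed on when the next segment becomes live, including from one iteration to the next. The three rules of Section 2 are satisfied.

### 4.2 Time and Communication

A segment of class $t$ has diameter $O(b_t/t)$. For the last class this holds because $b_t/t\ge n$, and for the others because $\sin\theta>t/2$. Its direction differs from the reference direction of its sector by $O(t/a_t)$. Along the segment, $j\cdot e$ therefore varies by

$$O(b_t/a_t+1)=O(w_t).$$

So each task lies in a strip of width $O(w_t)$, and each pixel belongs to $O(1)$ tasks per sector.

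*Number of tasks.* On a slab, $j\cdot e$ ranges over an interval of length at most $nt+b_t$. By (8), a sector has $O(tN/a_t)$ live tasks. Class $t$ thus has $O(tN)$, and all classes together have $O(N)$. We reserve that many places for each class and spread the places evenly, so that each processor holds $O(1)$ live tasks.

*Work per step.* A task contains $O(a_t/t)$ pixels of $S$. Outside the last class, each of the $a$ rows of $S$ meets the task's strip in length $O(w_t/t)$, giving $O(aw_t/(td))=O(a_t/t)$ pixels. In the last class, the task lies in a rectangle of sides $O(n)$ and $O(w_t)$, giving $O(nw_t/d^2)=O(a_t/t)$ pixels.

A sector contains $O(1+nt/a_t)=O(nt/a_t)$ views. Each task therefore performs $O(n)$ operations per step. Each owner performs $O(\sum_ta_t)=O(N)$ additions and one minimization. A step takes time $O(n)$, and there are $n^2/N$ steps.

*Words.* Each pixel accounts for $O(\sum_ta_t)$ words. Each segment accounts for one. A ray of class $t$ has vertical extent $O(nt)$ in the image, so by (8) its number of segments is

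$$O(1+nt/b_t)=O(1+tN/a_t^2)=O(N^{1/3}).$$

Combining these counts with (7) gives the following.

**Theorem 3.** *In the model of Section 2, for every admissible $\kappa$, the band schedule has*

$$T\lesssim\frac{n^3}N,\qquad \Lambda\lesssim1+\log\kappa,\qquad V\lesssim n^2\Big(N^{1/3}+\sqrt{\frac N\kappa}\,(1+\log\kappa)\Big).$$

### 4.3 The Optimal Trade-Off

Fix a constant $C_0$ at least as large as the one in the time bound of Theorem 3. Say that an execution has *linear speed-up* if $T\le C_0n^3/N$. Constants in this subsection may depend on $C_0$.

Suppose that such an execution sends at most $vn^2$ words, where $v\ge1$. Theorem 1 gives $v\gtrsim N^{1/3}$. Theorem 2 gives $e^{C\Lambda}\gtrsim\sqrt N/v$. Since $\Lambda\gtrsim1$, it follows that $\Lambda\gtrsim1+\log^+(\sqrt N/v)$.

For the converse, Theorem 3 implies

$$V\le C_1n^2\big(N^{1/3}+\sqrt N\kappa^{-1/4}\big)$$

for some constant $C_1$. It also gives $V\lesssim n^2N^{1/3}$ when $\kappa=N$. Take the least admissible $\kappa\ge(2C_1\sqrt N/v)^4$, or $\kappa=N$ if there is none. If $v$ is at least a large constant times $N^{1/3}$, the budget is met. Consecutive admissible values differ by a factor of four, and the smallest is 1 or 2. In either case, therefore, $\log\kappa\lesssim1+\log^+(\sqrt N/v)$. This proves the main result.

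**Theorem 4.** *In the model of Section 2, consider executions with linear speed-up that send at most $vn^2$ words per iteration, where $v\ge1$. There are constants $c,C>0$, depending only on $D_{\max}$ and $C_0$, such that:*

1. *If $v<cN^{1/3}$, no such execution exists.*
2. *If $v\ge CN^{1/3}$, such executions exist, and the least linkage among their patterns satisfies*

$$\Lambda_{\min}\asymp1+\log^+\frac{\sqrt N}v.$$

For $N\le n/\log n$, optimal communication is compatible with under-relaxation factors bounded away from zero, by (7). At $N=n/2$ the two goals conflict. A bounded mean of $1/\omega_j$ then requires order $n^{5/2}$ words. A budget of $n^{5/2-\epsilon}$ words forces a mean of order at least $\epsilon\log n$. A mean of order $\log n$ already permits the minimum, which is of order $n^{7/3}$ words.

## 5 Conclusion

Spreading simultaneous updates across the image, as proposed in [1], minimizes the linkage to within a constant factor. At linear speed-up, however, it costs order $N^{1/6}$ times the least possible communication, even with the best allocation of work. The block allocation of [1] costs at least order $N^{2/3}$ times the minimum. Confining simultaneous updates to a band recovers these factors at a logarithmic price in linkage, and no pattern pays a smaller order of price.

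These results concern the total communication and the step size of one iteration. They do not bound message latency or the number of iterations, which also depends on the scan order. We have not tested the schedule numerically. Methods that use outdated projections lie outside the model.

## 6 Appendix: Thin Rays in Sets of Low Energy

We prove Lemma 3. Write $E=E(B)$. If $E\ge c_0n$ for a fixed small $c_0$, then $e^{CE}\ge n$ for large $C$, and every pair qualifies by (3). We may thus assume $E<c_0n$.

**Reduction to a density.** Scale the image to the unit square, with coordinates $z=(\xi,\eta)$. Place a scaled copy of one fixed smooth non-negative bump, of mass $1/|B|$, inside each pixel of $B$. The resulting probability density $\nu$ satisfies

$$\iint\frac{\nu(z)\nu(z')}{|z-z'|}\,dz\,dz'\lesssim E. \tag{9}$$

Bisect $\nu$ by a vertical line and by a horizontal line. Two opposite quadrants each have mass at least $1/4$, and pairs drawn from them are separated by both lines. After exchanging the coordinates if necessary, at least half of these pairs, by measure, span a line of slope at most 1 in absolute value.

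Let $\nu_1$ and $\nu_2$ be the parts of $\nu$ to the left and right of the vertical line. The set $\Pi$ of pairs with slope in $[-1,1]$ then has $\nu_1\times\nu_2$ measure at least $1/32$.

**The connecting line has a Jacobian as its density.** Represent the line $\eta=u+s\xi$ by the point $\ell=(u,s)$. For $m=1,2$, let $U_m(\ell)\in[0,1]$ be the mass of $\nu_m$ below the line. These functions are smooth, and

$$\partial_uU_m=\int\nu_m(\xi,u+s\xi)\,d\xi=:f_m,\qquad \partial_sU_m=\int\xi\,\nu_m(\xi,u+s\xi)\,d\xi\in[0,f_m].$$

Their Jacobian is

$$J=\det(\nabla U_1,\nabla U_2)=\iint(\xi'-\xi)\,\nu_1(\xi,u+s\xi)\,\nu_2(\xi',u+s\xi')\,d\xi\,d\xi'\ \ge0.$$

The substitution $(\eta,\eta')=(u+s\xi,u+s\xi')$ has determinant $\xi'-\xi$. Hence $J$ is the density of the line through a pair distributed according to $\nu_1\times\nu_2$. With $f=f_1+f_2$, the same substitution and (9) give

$$\int_{|s|\le4}f^2\,d\ell=\iint_{|\text{slope}|\le4}\frac{\nu(z)\nu(z')}{|\xi-\xi'|}\,dz\,dz'\lesssim E. \tag{10}$$

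**A logarithmic estimate.** Fix a smooth cutoff $\chi$ which equals 1 on $[-3,3]^2$ and is supported in $[-4,4]^2$. Put $\Phi_m=\chi U_m$. Let $M$ be the Hardy–Littlewood maximal function of $|\nabla\Phi_1|+|\nabla\Phi_2|$. By (10) and the $L^2$ maximal theorem, $\int M^2\lesssim E$.

We use the standard pointwise inequality [16, 19]

$$|\Phi_1(\ell)-\Phi_1(\ell')|\le C|\ell-\ell'|\big(M(\ell)+M(\ell')\big).$$

For $\lambda\ge1$, it shows that $\Phi_1$ is $O(\lambda)$-Lipschitz on $\{M\le\lambda\}$. Extend this restriction to an $O(\lambda)$-Lipschitz function $\Psi$ on the plane. Since $\Phi_2$ is smooth and compactly supported, integration by parts gives

$$\int\det\big(\nabla(\Phi_1-\Psi),\nabla\Phi_2\big)=0.$$

The integrand vanishes almost everywhere on $\{M\le\lambda\}$. Therefore

$$\int_{M>\lambda}\det(\nabla\Phi_1,\nabla\Phi_2)=\int_{M>\lambda}\det(\nabla\Psi,\nabla\Phi_2)\le C\lambda\int_{M>\lambda}M.$$

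From $\chi\nabla U_m=\nabla\Phi_m-U_m\nabla\chi$ we have $\chi^2J=\det(\nabla\Phi_1,\nabla\Phi_2)+O(M)$. It follows that

$$\int_{M>\lambda}\chi^2J\lesssim\lambda\int_{M>\lambda}M.$$

Integrating against $d\lambda/\lambda$ over $[1,\infty)$ yields, for some constant $C_2$,

$$\int\chi^2J\log^+M\le C\int M^2\le C_2E. \tag{11}$$

**Return to the rays.** The lines of pairs in $\Pi$ lie in $[-1,2]\times[-1,1]$, where $\chi=1$. Because $J\ge0$, Markov's inequality applies to (11). The pairs in $\Pi$ whose line has $M>e^{128C_2E}$ have measure at most $1/128$. By (9), the pairs with $|z-z'|<c/E$ also have measure at most $1/128$, if $c$ is small.

The remaining pairs of $\Pi$ have measure at least $1/64$. A pair of pixels carries measure at most $|B|^{-2}$. So at least $|B|^2/64$ pixel pairs $(j,k)$ contain a remaining pair $(z,z')$.

Fix one of them, and let $\ell_0=(u_0,s_0)$ be the line through $z$ and $z'$. By (3), some ray passes through $j$ and $k$. Let it contain $\mu$ pixels of $B$. All these pixels lie in a strip of width $O(1/n)$, so any of their points forms with $z,z'$ a triangle of area $O(1/n)$. Since $|z-z'|\ge c/E$, they lie within vertical distance $\delta=CE/n$ of $\ell_0$. We choose $c_0$ so that $\delta\le1/4$.

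Whenever $|s-s_0|\le\delta$, these pixels are within vertical distance $2\delta$ of the line $(u_0,s)$. Hence

$$\int_{|u-u_0|\le2\delta}f(u,s)\,du\ge\frac\mu{|B|}.$$

On this rectangle of parameters $\chi=1$, so $f\le|\nabla\Phi_1|+|\nabla\Phi_2|$. Averaging over the rectangle gives $M(\ell_0)\gtrsim\mu/(\delta|B|)$. Thus

$$\mu\lesssim E\,e^{128C_2E}\,\frac{|B|}n.$$

Since $E\ge1/3$, this gives $\mu\le e^{CE}|B|/n$ for a suitable $C$, which proves Lemma 3. ∎
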